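# b-Edge Cover through Matching Complements: Approximation Ratios for Random Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MCE algorithm computes a b-EDGE COVER in parallel by complementing a greedy matching. It guarantees a factor of 2, yet in experiments its covers are close to optimal. We ask what it guarantees when the graph and the demands $b(v)$ are arbitrary but the edge weights are random, comparing its expected weight with the expected optimum. For independent weights with nonincreasing densities and finite means, the ratio is at most $70/57<1.229$ on every instance. For independent weights uniform on $[0,1]$ and demands at least $k$, it is at most $\frac98(1+\frac1k)$, and the constant $9/8$ is best possible as $k\to\infty$. We also find the exact limiting ratio for every weight distribution $x^d$ on $[0,1]$ with $d\ge1$. With uniform weights and large demands, the nearest neighbor cover has limiting ratio exactly $(3+2\sqrt2)/4\approx1.457$, and the GREEDY algorithm without redundant edge removal has limiting ratio at least $(5+2\sqrt6)/8\approx1.237$. Uniform random weights therefore reverse the order of the guarantees of MCE and this $3/2$-approximation algorithm.**

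***Keywords*-b-EDGE COVER; b-MATCHING; Approximation Algorithms; Random Weights.**

## I. INTRODUCTION

Parallel algorithms for graph problems often obtain their concurrency by accepting a weaker approximation guarantee. We examine how much is lost in one such trade when the edge weights are random.

The problem is minimum weight b-EDGE COVER: find the lightest set of edges that meets each vertex $v$ at least $b(v)$ times. The GREEDY algorithm and its variant LSE have ratio $3/2$ [2], [9], but they repeatedly update edge weights. Khan, Pothen and Ferdous [10] avoided these updates with the matching complement edge cover (MCE) algorithm, which has ratio 2 and ran an order of magnitude faster. Their covers were typically within ten percent of the optimum. They used random weights to generate synthetic test problems and to study parallel depth, but analyzed the approximation ratio only for adversarial weights.

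This suggests a question. *If an adversary chooses the graph and the demands, and the weights are then drawn at random, what is the approximation ratio of MCE?* We know of no earlier bound below 2 in this setting.

For independent uniform weights and large demands, the answer is $9/8$ (Theorems 4.2 and 5.1). When all demands are large, the bound also holds, up to a small error, with probability close to one (Theorem 4.3). For arbitrary demands we prove the bound $70/57$, and here each edge may have its own nonincreasing density (Theorem 4.1). Table I compares three algorithms.

| Algorithm | Guarantee for arbitrary weights | Uniform weights, worst graph, demands $\to\infty$ |
|---|---|---|
| Nearest neighbor | $2$ | exactly $(3+2\sqrt2)/4\approx1.457$ |
| GREEDY or LSE, redundant edges kept | $3/2$ | at least $(5+2\sqrt6)/8\approx1.237$ |
| MCE | $2$ | exactly $9/8=1.125$ |

*Table I. Approximation ratios. The last column is proved in this paper.*

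The constant has an informal explanation. MCE keeps an edge $(u,v)$ when its weight is below $\max(\tau_u,\tau_v)$, for certain vertex levels $\tau$. Linear programming duality suggests comparing the weight with a sum $y_u+y_v$ instead. If $y=\frac23\tau$, the sum is within a third of the maximum. For uniform weights the loss is quadratic in this error, which gives $1/9$. The difficulty is that the levels depend on the weights, and the proofs must control this dependence in an arbitrary graph.

Section II gives definitions and earlier work. Section III develops an exchange inequality, and Section IV derives the upper bounds from it. Section V proves tightness and treats the other two algorithms. Section VI lists what remains open.

## II. BACKGROUND

Let $G=(V,E)$ be a simple graph with integer demands $0\le b(v)\le\deg(v)$. The weights $w_e$ are independent and have densities $f_e$ on $(0,W)$. We take $W=\infty$ in Theorem 4.1 and $W=1$ in the later theorems. Almost surely the weights are distinct and the optimal cover $C^*$ is unique. We write $x^+=\max(x,0)$.

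An instance satisfies *condition $D_k$* if every vertex has $b(v)\ge k$ or $b(v)\in\{0,\deg(v)\}$. This includes the demands $b(v)=\min\{k,\deg(v)\}$ used in [10].

The MCE algorithm gives each vertex the capacity $b'(v)=\deg(v)-b(v)$. Consider the *scan* that visits the edges from heaviest to lightest and matches an edge if both endpoints have spare capacity. Its output $M$ is the $b'$-MATCHING that the b-SUITOR algorithm computes in parallel [11]. MCE returns $C=E\setminus M$. The S-LSE algorithm returns the same cover [10], so our bounds apply to it too.

The nearest neighbor cover $C_N$ contains the $b(v)$ lightest edges at every vertex $v$; see [5]. For an edge $e$ at $v$, let $r_{v,e}$ be the $b(v)$-th smallest weight among the other edges at $v$. Set $r_{v,e}=0$ if $b(v)=0$, and $r_{v,e}=W$ if $b(v)=\deg(v)$. Then $e=(u,v)$ belongs to $C_N$ exactly when $w_e<\max(r_{u,e},r_{v,e})$.

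The GREEDY algorithm repeatedly adds an edge of least *effective weight*, which is its weight divided by the number of its endpoints with unmet demand. We denote its output, before any redundant edges are removed, by $C_G$.

Huang and Pettie [7] compute a $(1+\epsilon)$-approximate cover in linear serial time for fixed $\epsilon$ by a different method. Our subject is the quality of the simpler covers above. For random weights and $b=1$, Hessler and Wästlund [6] and Khandwawala and Sundaresan [12] determined the limiting optimum on complete and complete bipartite graphs. Dyer and Frieze [4] showed that a random edge order does not improve the ratio $1/2$ for the size of a greedy matching on the worst graph. Reverse greedy rules such as MCE also appear as deferred-acceptance auctions, whose worst-case performance is studied in [3].

The closest technique is in Janson and Sorkin's work on auctions with random costs [8]. They fix all costs but one and integrate up to the threshold at which that item leaves the optimum, a device they credit to earlier unpublished work. We use it in Lemma 3.4, and Lemma 3.1(b) is analogous to their Theorem 3.9 for matroids.

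## III. THRESHOLDS AND EXCHANGES

### A. Levels and thresholds

A vertex is *full* when it has no spare capacity. Its *level* $\tau_v$ is the weight of the edge that fills it in the scan. We set $\tau_v=0$ if it never fills, and $\tau_v=W$ if $b'(v)=0$. A vertex of positive level has exactly $b(v)$ edges in $C$.

We say that $v$ *blocks* an incident edge $e$ if $w_e<\tau_v$. The cover $C$ consists of the blocked edges. Let $S_u$ be the set of edges whose only blocker is $u$. Let $\sigma_u$ be the largest weight in $S_u$, or $0$ if $S_u$ is empty.

The *threshold* $\theta_e$ of $e=(u,v)$ is the larger of the levels of $u$ and $v$ in the scan of $G-e$ with the same capacities $b'$. It does not depend on $w_e$.

*Lemma 3.1:*

(a) An edge $e=(u,v)$ is in $C$ if and only if $w_e<\theta_e$. In that case $\theta_e=\max(\tau_u,\tau_v)$.

(b) Given $M$ and the weights of its edges, the weights in $C$ are independent, and $w_e$ has its original distribution conditioned on $w_e<\theta_e$.

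(c) We have $\theta_e\le\max(r_{u,e},r_{v,e})$. Hence $C\subseteq C_N$.

*Proof:* The scans of $G$ and $G-e$ agree until $e$ is reached. If $e$ is rejected, they agree to the end. This gives (a).

For (b), fix a $b'$-MATCHING and its weights, and compute the levels from them. By induction along the scan, this matching is the output exactly when every other edge $(u,v)$ is lighter than $\max(\tau_u,\tau_v)$. That is a separate condition on each remaining weight.

For (c), suppose an edge fills $u$ in the scan of $G-e$. At most $\deg(u)-1-b'(u)=b(u)-1$ edges at $u$ come after it, so its weight is at most $r_{u,e}$. ■

*Lemma 3.2:* If $c\in S_u$ and $m\in M$ is incident on $u$, then $\theta_c\le w_m$ and $w_c\le\theta_m$.

*Proof:* Write $c=(u,z)$ and $m=(u,v)$. Since $\tau_z<w_c<\tau_u$, we have $\theta_c=\tau_u\le w_m$.

Suppose that $\theta_m<w_c$. In the scan of $G-m$, both $u$ and $v$ then have spare capacity after all edges of weight at least $w_c$ have been visited. Inserting $m$ therefore changes no decision on these edges. In particular, $c$ is also rejected in the scan of $G-m$, and this can only be because $z$ is full. So $z\ne v$, and $z$ is full at the same point in the scan of $G$. Thus $z$ blocks $c$, a contradiction. ■

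### B. Comparison with the optimal cover

Let $A=C\setminus C^*$ and $B=C^*\setminus C\subseteq M$.

*Lemma 3.3:* For every $\alpha>0$,

$$w(C)-w(C^*)\le\sum_{u}\sum_{c\in A\cap S_u}\Big(w_c-\max\{\theta_c/2,\ \alpha\sigma_u\}\Big)^++\sum_{m\in B}(2\alpha\theta_m-w_m)^+.\tag{1}$$

*Proof:* Give each $m\in B$ the price $p(m)=\max\{w_m/2,\alpha\theta_m\}$. A vertex $u$ of positive level has exactly $b(u)$ edges in $C$ and at least $b(u)$ in $C^*$. Hence there is an injection $\psi_u$ from the edges of $A$ at $u$ to the edges of $B$ at $u$. Let each $c\in A$ collect $p(\psi_u(c))$ from each of its blockers $u$. An edge of $B$ pays at most twice, once at each endpoint.

If $u$ blocks $c$, then $\psi_u(c)$ is heavier than $c$. So an edge with two blockers collects at least its own weight. If $c\in S_u$, apply Lemma 3.2 to $c$ and to the heaviest edge of $S_u$. It shows that $c$ collects at least $\max\{\theta_c/2,\alpha\sigma_u\}$.

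Thus $w(A)$ is at most the first sum in (1) plus $2\sum_{m\in B}p(m)$. Subtract $w(B)$, and note that $2p(m)-w_m=(2\alpha\theta_m-w_m)^+$. ■

The next lemma lets us pay for the larger of two losses on each edge, rather than for their sum. Put $K_e(\theta)=\int_0^\theta xf_e(x)\,dx$.

*Lemma 3.4:* Let $g,h\ge0$. Suppose that for every edge $e$ and every $\theta\in[0,W)$,

$$\int_0^\theta g(x,\theta)f_e(x)\,dx\le\lambda K_e(\theta),\qquad\int_\theta^W h(x,\theta)f_e(x)\,dx\le\lambda K_e(\theta).$$

Then

$$\mathbb E\Big[\sum_{e\in A}g(w_e,\theta_e)+\sum_{e\in B}h(w_e,\theta_e)\Big]\le\lambda\,\mathbb E\,w(C).$$

*Proof:* An edge with an endpoint of capacity zero lies in every cover, so it is in neither $A$ nor $B$. For any other edge $e$, fix the weights of all edges except $e$. This fixes $\theta_e<W$. It also fixes

$$\theta_e^*=\min_{X\not\ni e}w(X)-\min_{X\ni e}w(X\setminus\{e\}),$$

where $X$ ranges over covers. Almost surely, $e\in C^*$ exactly when $w_e<\theta_e^*$.

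Now $e\in A$ requires $\theta_e^*<w_e<\theta_e$, whereas $e\in B$ requires $\theta_e<w_e<\theta_e^*$. Only one of these intervals can be nonempty. The conditional expected contribution of $e$ is therefore at most $\lambda K_e(\theta_e)$. Finally, $\mathbb E\,w(C)=\sum_e\mathbb E\,K_e(\theta_e)$ by Lemma 3.1(a). ■

## IV. APPROXIMATION BOUNDS

### A. Arbitrary demands

*Theorem 4.1:* Let the weights be independent, with finite means and nonincreasing densities on $(0,\infty)$. For every graph and all demands,

$$\mathbb E\,w(C)\le\tfrac{70}{57}\,\mathbb E\,w(C^*).$$

*Proof:* Use (1) with $\alpha=5/7$. Since $\sigma_u\ge w_c$ for $c\in S_u$, its right side is at most the sum in Lemma 3.4 with

$$g(x,\theta)=\min\{(x-\theta/2)^+,\ 2x/7\},\qquad h(x,\theta)=(10\theta/7-x)^+.$$

The two terms in $g$ cross at $x=7\theta/10$, so

$$\int_0^\theta g(x,\theta)\,dx=\Big(\frac1{50}+\frac{51}{700}\Big)\theta^2=\frac{13}{70}\int_0^\theta x\,dx.$$

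The function $g(x,\theta)/x$ is nondecreasing in $x$, and $f_e$ is nonincreasing. Chebyshev's integral inequality for the measure $x\,dx$ on $[0,\theta]$ gives $\int_0^\theta gf_e\le\frac{13}{70}K_e(\theta)$.

Also, $K_e(\theta)\ge f_e(\theta)\theta^2/2$. Hence

$$\int_\theta^\infty hf_e\le f_e(\theta)\,\frac{(3\theta/7)^2}{2}\le\frac9{49}K_e(\theta)\le\frac{13}{70}K_e(\theta).$$

Lemma 3.4 now yields $\mathbb E[w(C)-w(C^*)]\le\frac{13}{70}\,\mathbb E\,w(C)$. ■

### B. Large demands

Fix a real $d\ge1$, and let every weight have distribution function $x^d$ on $[0,1]$. The case $d=1$ is the uniform distribution. Define

$$\alpha_d=\Big(\frac{d+1}{2^{d+1}-1}\Big)^{1/d},\qquad\phi(y)=\frac{(d+1)y-y^{d+1}}{d},\qquad\rho_d=\frac1{\phi(\alpha_d)}.$$

Then $\frac12<\alpha_d<1$ and $\phi(\alpha_d)=\phi(2\alpha_d)$. We have $\alpha_1=2/3$ and $\rho_1=9/8$. Moreover $\rho_2\approx1.188$, $\rho_3\approx1.248$, and $\rho_d\to2$ as $d\to\infty$.

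*Theorem 4.2:* Let the weights be independent with distribution function $x^d$ on $[0,1]$, and write $\alpha=\alpha_d$. Every instance satisfying $D_k$ has

$$\mathbb E\,w(C^*)\ge\left(\frac1{\rho_d}-\frac{2\alpha(1-\alpha^d)(d+1)}{d(kd+1)}\right)\mathbb E\,w(C).$$

For uniform weights this reads

$$\mathbb E\,w(C)\le\frac98\Big(1+\frac1k\Big)\,\mathbb E\,w(C^*).$$

*Proof:* Let $U$ be the set of vertices with $0<b(u)<\deg(u)$ and $\tau_u>0$. If $u\notin U$, then $A\cap S_u$ is empty. For $c\in S_u$ we have $\theta_c=\tau_u\ge\sigma_u$. So (1) implies

$$w(C)-w(C^*)\le\sum_{c\in A}(w_c-\alpha\theta_c)^++\sum_{m\in B}(2\alpha\theta_m-w_m)^++\sum_{u\in U}Y_u,\tag{2}$$

where

$$Y_u=\sum_{c\in S_u}\big[(w_c-\alpha\sigma_u)^+-(w_c-\alpha\tau_u)^+\big].$$

We first bound the sums over $A$ and $B$. Here $K_e(\theta)=\frac d{d+1}\theta^{d+1}$. For every $y\ge0$, integration over the interval between $\theta$ and $y\theta$ gives

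$$\int|x-y\theta|\,d\,x^{d-1}\,dx=(1-\phi(y))K_e(\theta).$$

Take $y=\alpha$ and $y=2\alpha$. Truncation at $x=1$ only reduces the second integral. By Lemma 3.4, the two sums together have expectation at most $(1-1/\rho_d)\,\mathbb E\,w(C)$.

To bound $Y_u$, condition on $M$ and its weights, which determine all levels. Fix $u\in U$. Call $c=(u,z)\in C$ a *candidate* if $\tau_z<\tau_u$. There are at most $b(u)$ candidates. By Lemma 3.1(b), their weights are independent with distribution function $(x/\tau_u)^d$. The set $S_u$ consists of the candidates with $w_c>\tau_z$. Let $N(x)$ count the candidates with $\tau_z<x$.

Writing each term of $Y_u$ as an integral, we obtain

$$Y_u=\alpha\int_0^{\tau_u}\mathbf 1\{\sigma_u<x\}\,\big|\{c\in S_u:w_c>\alpha x\}\big|\,dx.$$

For $0<x<\tau_u$, the event $\sigma_u<x$ says that each candidate satisfies $w_c<\max(x,\tau_z)$. Its probability is

$$P(x)=\prod_{\text{candidates }(u,z)}\big(\max(x,\tau_z)/\tau_u\big)^d.$$

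On this event only the $N(x)$ candidates with $\tau_z<x$ can lie in $S_u$. Each of them exceeds $\alpha x$ with conditional probability $1-\alpha^d$. Also $xP'(x)=d\,N(x)P(x)$ almost everywhere. Therefore

$$\mathbb E\,Y_u\le\alpha(1-\alpha^d)\int_0^{\tau_u}N(x)P(x)\,dx=\frac{\alpha(1-\alpha^d)}d\,\mathbb E\,\sigma_u.$$

Since $\sigma_u$ is at most the largest candidate weight and $b(u)\ge k$,

$$\mathbb E\,\sigma_u\le\frac{b(u)d}{b(u)d+1}\,\tau_u\le\frac d{kd+1}\,b(u)\tau_u.$$

Each $u\in U$ has $b(u)$ edges in $C$, and each of them has threshold at least $\tau_u$. Still under the same conditioning, Lemma 3.1(b) gives

$$\sum_{u\in U}b(u)\tau_u\le2\sum_{c\in C}\theta_c=\frac{2(d+1)}d\,\mathbb E\,w(C).$$

Combine the last three displays, remove the conditioning, and substitute in (2). This proves the first claim. For $d=1$ the coefficient is $\frac89-\frac8{9(k+1)}=\frac89\cdot\frac k{k+1}$. ■

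### C. Concentration

For the rest of the paper put $t_v=b(v)/\deg(v)$, ignoring isolated vertices. With uniform weights, the moments of order statistics give

$$\mathbb E\,r_{v,e}=t_v,\qquad\operatorname{Var}r_{v,e}\le t_v^2/b(v),\qquad\mathbb E\,r_{v,e}^3\le6t_v^3.\tag{3}$$

When $b(v)\in\{0,\deg(v)\}$, the variable $r_{v,e}$ is constant.

*Theorem 4.3:* Let the weights be independent and uniform on $[0,1]$, and let $b(v)\ge k$ for every vertex. For $0<\epsilon\le1$,

$$\Pr\big[w(C)>(9/8+\epsilon)\,w(C^*)\big]=O\big(1/(\epsilon^2k)\big),$$

with an absolute implied constant.

*Proof:* Fix all weights except that of $e=(u,v)$, and put $R_e=r_{u,e}+r_{v,e}$. We claim that $w(C^*)$ and $w(C)$, as functions of $w_e$, are constant for $w_e>R_e$ and vary by at most $2R_e$. If $e$ lies in every cover, then $R_e\ge1$ and the claim is immediate. Assume that it does not.

The optimum equals a constant plus $\min(w_e,\theta_e^*)$. If we delete $e$ from a cover, each deficient endpoint can be repaired with one of its $b(\cdot)$ lightest other edges. Hence $\theta_e^*\le R_e$, which proves the claim for $C^*$.

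For MCE we have $\theta_e\le R_e$ by Lemma 3.1(c). Let $M_0$ be the output of the scan of $G-e$. Let $M_1$ be the output when the capacities of $u$ and $v$ are first lowered by one. Then $M=M_0$ for $w_e<\theta_e$, and $M=M_1\cup\{e\}$ for $w_e>\theta_e$.

Run these two scans together. The difference of their vectors of spare capacities starts with $\ell_1$ norm 2, and this norm never grows. Indeed, when only one scan accepts an edge, the absolute difference drops by one at an endpoint that is full in the other scan, and it changes by one at the second endpoint.

Summing the differences over all vertices shows that, for every $x$, the matching $M_0$ has between zero and two more edges heavier than $x$ than $M_1$ has. The scans agree above $\theta_e$. Integrating over $x$ gives $0\le w(M_0)-w(M_1)\le2\theta_e$, and the claim follows.

The conditional variance of either cover weight is thus at most $4R_e^3$. The Efron–Stein inequality [1] bounds the variance by the sum of the expected conditional variances. By (3), each of the two variances is at most

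$$4\sum_e\mathbb E\,R_e^3\le96\sum_vb(v)t_v^2\le\frac{96}k\Big(\sum_vb(v)t_v\Big)^2.$$

A cover weighs at least half the sum, over all $v$, of the $b(v)$ lightest weights at $v$. Hence

$$\mathbb E\,w(C^*)\ge\sum_v\frac{b(v)(b(v)+1)}{4(\deg(v)+1)}\ge\frac14\sum_vb(v)t_v.$$

Both variances are therefore $O((\mathbb E\,w(C^*))^2/k)$. We may assume $k\ge3/\epsilon$, since otherwise the theorem is trivial. Then $w(C)-(9/8+\epsilon)w(C^*)$ has mean at most $-\frac\epsilon2\mathbb E\,w(C^*)$ by Theorem 4.2. Chebyshev's inequality completes the proof. ■

## V. TIGHTNESS AND OTHER ALGORITHMS

The graphs in this section have $O(k)$ vertices and demand $k$ at every vertex. The edges at each vertex fall into at most two classes, each of size $\Theta(k)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that the empirical distribution function of $s$ independent samples is uniformly within $\delta$ of the true one, except with probability $2e^{-2s\delta^2}$. Taking $\delta=k^{-1/3}$, we may assume that this holds for every class at every vertex. Cover weights are $O(k^2)$, so the exceptional event does not affect the asymptotics of their expectations.

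### A. The bound for MCE is tight

*Theorem 5.1:* Fix $d\ge1$, and let the weights be independent with distribution function $x^d$ on $[0,1]$. There are graphs with demand $k$ at every vertex for which $\mathbb E\,w(C)/\mathbb E\,w(C^*)\to\rho_d$ as $k\to\infty$. Consequently, the supremum of this ratio over instances satisfying $D_k$ tends to $\rho_d$.

*Proof:* Write $\alpha=\alpha_d$, and define $\eta\in(0,1)$ by

$$\alpha^d(2^d\eta+1-\eta)=1.$$

Put $D=2^dk$, and fix an integer $q$ with $q\eta\alpha^d\ge1$. The *core* consists of $q$ disjoint cliques of size $\lceil\eta D\rceil$. Add $\lceil(1-\eta)D\rceil$ pairwise nonadjacent *hubs*, each joined to the whole core. Let $n_0$ be the size of the core, and let $K=K_e(1/2)$.

All degrees are at least $D-O(1)$. Since $C\subseteq C_N$, every edge of $C$ has weight at most $1/2+o(1)$. A core vertex has only $k+o(k)$ edges this light, and at least $k$ of them lie in $C$. Every edge meets the core, so $C$ differs in $o(k^2)$ edges from the set of edges of weight at most $1/2$. Thus

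$$w(C)=(1-\eta/2+o(1))\,Dn_0K.$$

Now choose instead the clique edges of weight at most $\alpha$ and the hub edges of weight at most $\alpha/2$. Up to $o(k)$, a core vertex receives $k\alpha^d(2^d\eta+1-\eta)=k$ edges, and a hub receives $q\eta\alpha^dk\ge k$. Adding $o(k^2)$ edges produces a cover. Hence

$$w(C^*)\le\Big(\frac\eta2(2\alpha)^{d+1}+(1-\eta)\alpha^{d+1}+o(1)\Big)Dn_0K=(\alpha+o(1))\,Dn_0K.$$

The definition of $\eta$ gives $\frac\eta2\phi(2\alpha)+(1-\eta)\phi(\alpha)=\alpha$. Both values of $\phi$ equal $1/\rho_d$, so $(1-\eta/2)/\alpha=\rho_d$. Theorem 4.2 supplies the matching upper bound. ■

For uniform weights, the graph consists of three $k$-cliques joined to $k$ hubs. MCE pays about $9k^2/16$, and the optimum is about $k^2/2$. Since $\rho_d\to2$, independence alone yields no constant below 2, so Theorem 4.1 needs some assumption on the densities.

### B. Nearest neighbors and GREEDY

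*Theorem 5.2:* Let the weights be independent and uniform on $[0,1]$.

(a) Every instance satisfying $D_k$ has

$$\mathbb E\,w(C_N)\le\frac{3+2\sqrt2}4\Big(1+\sqrt{2/k}\Big)^2\,\mathbb E\,w(C^*).$$

(b) For every $\epsilon>0$ and all sufficiently large $k$, there is a bipartite graph with demand $k$ at every vertex on which $\mathbb E\,w(C_N)/\mathbb E\,w(C^*)\ge(3+2\sqrt2)/4-\epsilon$. There is also one on which $\mathbb E\,w(C_G)/\mathbb E\,w(C^*)\ge(5+2\sqrt6)/8-\epsilon$.

*Proof:* For (a), the edge $e=(u,v)$ contributes $\frac12\mathbb E\max(r_{u,e},r_{v,e})^2$ to $\mathbb E\,w(C_N)$. By (3) and the triangle inequality in $L^2$, this is at most $\frac12(1+\sqrt{2/k})^2\max(t_u,t_v)^2$.

For any nonnegative numbers $y_v$,

$$w(C^*)\ge\sum_vb(v)y_v-\sum_{e=(u,v)}(y_u+y_v-w_e)^+.$$

Take $y_v=at_v$ with $a=2-\sqrt2$. Since $\mathbb E(y-w_e)^+\le y^2/2$ and $b(v)=\deg(v)t_v$,

$$\mathbb E\,w(C^*)\ge\sum_{(u,v)\in E}\Big[a(t_u^2+t_v^2)-\frac{a^2}2(t_u+t_v)^2\Big].$$

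The identity

$$a(1+s^2)-\frac{a^2}2(1+s)^2=6-4\sqrt2+(\sqrt2-1)(s+1-\sqrt2)^2$$

shows that each bracket is at least $(6-4\sqrt2)\max(t_u,t_v)^2$. This proves (a).

For (b), fix $\gamma>1$ and a large integer $L$. Take layers $V_1,\dots,V_L$ with $|V_i|=\lceil\gamma^ik\rceil$, and join consecutive layers completely. For fixed $0<s<1$, the edges between $V_i$ and $V_{i+1}$ of weight at most $s\gamma^{-i}$ have total weight

$$\big(\gamma s^2/2+o(1)\big)k^2.\tag{4}$$

Choose these edges for all $i$, with $s=1/(\gamma+1)$. Every vertex of an inner layer receives $s(\gamma+1)k+o(k)=k+o(k)$ of them. Repair the deficits in the inner layers at cost $o(k^2)$. Then add the $k$ lightest edges at each vertex of $V_1\cup V_L$, at cost $O(k^2)$ with a constant independent of $L$. Thus, for large $k$,

$$w(C^*)\le\Big(\frac{L\gamma}{2(\gamma+1)^2}+O(1)\Big)k^2.\tag{5}$$

At a vertex of an inner layer $V_i$, the $k$-th lightest weight is $a_i+o(1)$, where $a_i=\gamma^{-i}/(\gamma+1/\gamma)$. So (4) with $s=1/(\gamma+1/\gamma)$ bounds the weight of $C_N$ from below in each of $L-2$ pairs of layers. By (5), the ratio for $C_N$ is at least

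$$\Big(\frac{\gamma+1}{\gamma+1/\gamma}\Big)^2-O(1/L).$$

The square equals $(3+2\sqrt2)/4$ at $\gamma=1+\sqrt2$.

For GREEDY, take $\gamma=2+\sqrt6$. Fix $2\le i\le L-2$ and a small $\delta>0$, and put

$$x=(1-\delta)\gamma^{-i}/(\gamma+2/\gamma).$$

Then $x>2a_{i+1}$. Stop the algorithm when no edge of effective weight at most $x$ remains. Every edge chosen so far has weight at most $2x$.

A chosen edge heavier than $x$ was chosen while both its endpoints had unmet demand. As long as a vertex of $V_{i+1}$ has unmet demand, the least effective weight is at most $a_{i+1}+o(1)<x/2$. Hence no chosen edge between $V_i$ and $V_{i+1}$ is heavier than $x$.

A vertex of $V_i$ therefore has at most

$$2x|V_{i-1}|+x|V_{i+1}|+o(k)=(1-\delta+o(1))k$$

chosen edges. Its demand is still unmet, so all its edges of weight at most $x$ have already been chosen. Apply (4) to these $L-3$ pairs of layers and let $\delta\to0$. By (5), the ratio for $C_G$ is at least

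$$\Big(\frac{\gamma+1}{\gamma+2/\gamma}\Big)^2-O(1/L)=\frac{5+2\sqrt6}8-O(1/L).$$

Taking $L$ large proves (b). ■

Since $70/57<(5+2\sqrt6)/8$, the guarantee of MCE for uniform weights and arbitrary demands is better than any that $C_G$ can have.

## VI. CONCLUSIONS

With independent uniform weights, the ratio of MCE on the worst graph tends to $9/8$ as the demands grow, and it never exceeds $70/57$. In this model, the step from the nearest neighbor cover to its subgraph $C$ lowers the limiting ratio from about $1.457$ to $1.125$.

Three questions remain open. First, we have not proved that $9/8$ holds for small demands; the best constant valid for all demands lies between $9/8$ and $70/57$. Second, our lower bound for GREEDY does not apply once redundant edges are removed, as they are in the experiments of [10], and the ratio of that combination is unknown. Third, our proofs use independence, so they do not cover distances between random points.
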